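# Homogenization to All Orders Forces Detailed Balance: The Bias of a Minimum Distance Estimator for Multiscale Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariant measure of a multiscale overdamped Langevin diffusion converges weakly to its Gibbs limit faster than any power of the small-scale parameter $\epsilon$. For this reason, the minimum distance estimator (MDE) of Borodavka, Krumscheid and Pavliotis tolerates observation times of any polynomial order in $1/\epsilon$. We ask which periodic fast drifts share this property and prove that only gradients do. No finite order is enough for this conclusion. For every $d\ge2$ and $n\ge1$ we construct a non-gradient fast drift such that, for all confining potentials at once, the homogenized equation is a reversible Langevin equation and the invariant measure deviates from the Gibbs measure at order exactly $\epsilon^n$. For quadratic potentials and almost every Gaussian weight, the MDE is $\sqrt T$-consistent on all polynomial time horizons if and only if detailed balance holds. Otherwise there is a sharp threshold $T=\epsilon^{-2n}$, and every even $n\ge2$ occurs.

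## 1 Introduction

When a homogenized equation is fitted to multiscale data, two errors compete. The statistical error decays like $T^{-1/2}$ in the observation time $T$, whereas the error due to misspecification depends on the small-scale parameter $\epsilon$ and persists as $T\to\infty$. The second error therefore limits how much data can be used profitably. For the maximum likelihood estimator it is of order one [18], which has led to methods based on subsampling [18] and filtering [1].

Borodavka, Krumscheid and Pavliotis [10] proposed a minimum distance estimator (MDE) that compares the empirical characteristic function of a trajectory with that of the homogenized invariant measure. For Langevin dynamics in a smooth two-scale potential, they show that the invariant measures converge at rate $\epsilon^k$ for every $k$ [10, Lemma 4.1, Corollary A.4]. With the limit theorems of [9], they deduce asymptotic normality in one dimension for time horizons of any polynomial order in $1/\epsilon$.

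In this work we study the converse question. In one dimension every centered periodic drift is a gradient. In higher dimensions a fast drift may sustain a circulating current inside each cell, and the Gibbs formula used in [10] is lost. Can such a current remain invisible to every order in $\epsilon$? If not, is there a fixed order at which it must appear?

The closest results we know of concern low orders, or take reversibility as a hypothesis. Xie and Zhang [20] obtain uniform-in-time diffusion approximations, with a rate of order $\epsilon$ in periodic homogenization. For non-divergence form equations, Guo, Tran and Yu [12] and Guo, Sprekeler and Tran [11] study the coefficients for which the rate improves from $\epsilon$ to $\epsilon^2$. In statistical physics, a reversible medium obeys the Einstein relation and a fluctuation symmetry under an applied force [16], while rotational periodic forces typically violate the Einstein relation [4]. These results neither characterize convergence to all orders nor decide whether finitely many orders detect irreversibility.

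We answer both questions. Our approach rests on the observation that a confining potential exerts arbitrarily large forces in its tails, so that the full expansion in $\epsilon$ probes the cell under every constant force. Very large forces measure integrals of the fast drift along closed geodesics, and these determine its rotational part. This shows that convergence to all orders forces detailed balance. We then show that any finite number of the terms which obstruct the Gibbs form can be prescribed freely near zero, so that no finite order suffices. Finally, we determine the resulting bias of the MDE.

Several tools are borrowed. Higher-order correctors are classical [5, 7]. Expanding invariant measures and time averages through Poisson equations is familiar from numerical analysis [2, 17]. Testing a large-drift eigenvalue problem against first integrals goes back to [8], and the Fourier argument that follows it is the standard one for the X-ray transform on the torus [14]. Invisibility to finite order has an analogue in the cloaking structures of [3], which are constructed differently.

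Section 2 introduces the model. Section 3 contains the characterization of detailed balance, Proposition 3.3. The irreversible drifts are given in Proposition 4.2 of Section 4, and the result on the MDE is Proposition 5.3 of Section 5. Section 6 discusses limitations. Appendix A proves two technical lemmas, including the construction behind Section 4.

## 2 Problem Setting and Approach

Let $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$, and let $\langle\cdot\rangle$ denote the mean over $\mathbb T^d$. We write $\nu(g)=\int g\,d\nu$. The class $\mathscr P$ consists of the smooth functions on $\mathbb R^d$ which, together with each of their derivatives, grow at most polynomially. Positive constants $c,C$ may change from line to line.

**Definition 2.1.** A function $V\in\mathscr P$ is a *potential* if
$$x\cdot\nabla V(x)\ge c|x|^2-C,\qquad |\partial^\alpha V|\le C_\alpha(1+|\nabla V|)\quad\text{for all }|\alpha|\ge2 .$$

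Examples are positive definite quadratic forms and $|x|^4/4-|x|^2/2$. Every potential satisfies $V(x)\ge c|x|^2-C$. In particular, $\nabla V$ maps $\mathbb R^d$ onto $\mathbb R^d$, as one sees by minimizing $V(x)-\xi\cdot x$.

For a potential $V$ and $b\in C^\infty(\mathbb T^d;\mathbb R^d)$, consider
$$dX_\epsilon=-\nabla V(X_\epsilon)\,dt+\frac1\epsilon\, b\Big(\frac{X_\epsilon}\epsilon\Big)dt+\sqrt2\,dW,\qquad X_\epsilon(0)=x_0,\tag{2.1}$$
with generator $L_\epsilon$. Up to normalization, the model of [10] is the case $b=-\nabla p$ with $p$ periodic. In this case we say that $b$ is a *gradient*. For fixed $\epsilon$, the equation is dissipative and elliptic. It has a unique invariant law $\mu_\epsilon$, all of whose moments are finite, and $\mu_\epsilon(L_\epsilon f)=0$ for $f\in\mathscr P$.

Let $\rho>0$, with $\langle\rho\rangle=1$, be the invariant density of $\mathcal L_0=\Delta_y+b\cdot\nabla_y$ on $\mathbb T^d$. The stationary current
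$$j:=\rho b-\nabla\rho$$
is divergence free. It vanishes, that is, detailed balance holds, exactly when $b$ is a gradient. Throughout, we assume the usual centering condition $\langle\rho b\rangle=\langle j\rangle=0$.

Let $\chi_l$ solve the cell problem $\mathcal L_0\chi_l=-b_l$ with $\langle\rho\chi_l\rangle=0$. The homogenized equation is
$$dX=-M\nabla V(X)\,dt+\sqrt{2K}\,dW,\tag{2.2}$$
where
$$M_{lm}=\langle\rho\,(e_l+\nabla\chi_l)\cdot e_m\rangle,\qquad K_{lm}=\langle\rho\,(e_l+\nabla\chi_l)\cdot(e_m+\nabla\chi_m)\rangle,$$
and $K$ is positive definite. The cell problem can be written as $\nabla\cdot(\rho(e_l+\nabla\chi_l))+j\cdot(e_l+\nabla\chi_l)=0$. Testing it with $\chi_m$ gives
$$(K-M)_{lm}=\langle j_l\chi_m\rangle+\Omega_{lm},\qquad \Omega_{lm}:=\langle\chi_m\,j\cdot\nabla\chi_l\rangle=-\Omega_{ml}.\tag{2.3}$$
If $M=K$, as is the case for gradients, then (2.2) is the reversible limit model of [10], with invariant density proportional to $e^{-V}$.

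**Definition 2.2.** We say that $\mu_\epsilon$ *converges to $\mu$ to all orders* if $\mu_\epsilon(g)-\mu(g)=O(\epsilon^k)$ for every $k\in\mathbb N$ and every $g\in C_c^\infty(\mathbb R^d)$.

Individual observables can converge to all orders in the presence of a current.

**Example 2.3.** Let $d=2$, $V(x)=|x|^2/2$ and $b(y)=(\sin y_2,0)$. Then $M=I$, and the invariant law of (2.2) has covariance $K=\operatorname{diag}(3/2,1)$. In stationarity, $X_\epsilon^{(2)}$ is a standard Ornstein–Uhlenbeck process, and
$$X^{(1)}_\epsilon(0)=Z+\frac1\epsilon\int_0^\infty e^{-t}\sin\big(X^{(2)}_\epsilon(-t)/\epsilon\big)\,dt$$
with an independent standard normal $Z$. The process $\sin(X_\epsilon^{(2)}/\epsilon)$ has covariance function $e^{-1/\epsilon^2}\sinh(e^{-|t|}/\epsilon^2)$. Direct integration yields
$$\operatorname{Var}X^{(1)}_\epsilon=1+\tfrac12\big(1-e^{-1/\epsilon^2}\big)^2,\qquad \operatorname{Cov}\big(X^{(1)}_\epsilon,X^{(2)}_\epsilon\big)=\frac{e^{-1/(2\epsilon^2)}}{2\epsilon^2}.$$
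Thus the covariance matrix converges exponentially fast. We will see that the measure does not converge to all orders.

## 3 Asymptotic properties

Put $F=-\nabla V$. We regard $\partial_1,\dots,\partial_d,F_1,\dots,F_d$ as letters and impose no relations between them, not even $\partial_1\partial_2=\partial_2\partial_1$. A word in these letters acts on functions of $x$, from right to left, by differentiation and multiplication. Linear combinations of words may have coefficients depending on $y\in\mathbb T^d$. The letters commute with these coefficients and with $\nabla_y$.

With $\tilde\partial:=\partial+F$, the operator $L_\epsilon$ acts on functions of $(x,x/\epsilon)$ as $\epsilon^{-2}\mathcal L_0+\epsilon^{-1}\mathcal L_1+\mathcal L_2$, where
$$\mathcal L_1=(\partial+\tilde\partial)\cdot\nabla_y+b\cdot\partial,\qquad \mathcal L_2=\tilde\partial\cdot\partial .$$
Set $S_{-1}=0$ and $S_0=1$. For $n\ge1$, the Fredholm alternative determines $S_n(y)$ and a $y$-independent $A_n$ uniquely through
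$$\mathcal L_0S_n+\mathcal L_1S_{n-1}+\mathcal L_2S_{n-2}=A_n,\qquad\langle\rho S_n\rangle=0.\tag{3.1}$$
By induction, $S_n$ and $A_n$ are combinations of words of length $n$ whose last letter is a derivative. Their coefficients depend on $b$ but not on $V$. We have $A_1=0$ and $S_1=\chi\cdot\partial$.

**Lemma 3.1.** *Let $f\in\mathscr P$.*

*i) For $N\ge1$, the function $f_\epsilon(x)=\sum_{n=0}^{N+1}\epsilon^n(S_nf)(x,x/\epsilon)$ satisfies*
$$L_\epsilon f_\epsilon=\sum_{l=0}^{N-1}\epsilon^lA_{l+2}f+\epsilon^Nr_\epsilon.\tag{3.2}$$
*The functions $f_\epsilon$, $\nabla f_\epsilon$ and $r_\epsilon$ are supported in $\operatorname{supp}f$ and are polynomially bounded, uniformly in $\epsilon\le1$.*

*ii) $A_2$ acts as the generator of (2.2). If $\mu\propto e^{-V}$, then*
$$\mu(A_nf)=\mu\big(\partial\cdot\langle jS_{n-1}\rangle f\big),\qquad n\ge2.\tag{3.3}$$

*Proof.* Part i) follows from (3.1), with $r_\epsilon=(\mathcal L_1S_{N+1}+\mathcal L_2S_N+\epsilon\mathcal L_2S_{N+1})f$. For part ii), the definition of $j$ gives
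$$\rho\,(\mathcal L_0+\mathcal L_1+\mathcal L_2)=(\nabla_y+\tilde\partial)\cdot\rho\,(\nabla_y+\partial)+j\cdot(\nabla_y+\partial).\tag{3.4}$$
We multiply (3.1) by $\rho$, average, and use $\nabla\cdot j=0$ to obtain
$$A_n=\tilde\partial\cdot\langle\rho(\nabla_yS_{n-1}+\partial S_{n-2})\rangle+\partial\cdot\langle jS_{n-1}\rangle .$$
For $n=2$, this and (2.3) give $A_2f=K:\nabla^2f+MF\cdot\nabla f$. Since $e^{-V}\tilde\partial_lg=\partial_l(e^{-V}g)$, the first summand integrates to zero against $e^{-V}$, which proves (3.3). ∎

Let $a_n(\zeta,\xi)$ be the homogeneous polynomial obtained from $A_n$ by substituting vectors $\zeta,\xi\in\mathbb R^d$ for $F,\partial$. The next lemma recovers the structure of $b$ from these polynomials.

**Lemma 3.2.** *Let $Q\in\mathbb R^{d\times d}$, and suppose that $a_n(-Q\xi,\xi)=0$ for all $n\ge2$ and $\xi\in\mathbb R^d$. Then $Q+Q^\top=2I$, and $b=-Q\nabla p$ for some $p\in C^\infty(\mathbb T^d)$.*

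*Proof.* The same substitution turns $\mathcal L_0+\mathcal L_1+\mathcal L_2$ into
$$\mathcal L(\zeta,\xi)=\Delta_y+(b+\zeta+2\xi)\cdot\nabla_y+b\cdot\xi+(\zeta+\xi)\cdot\xi .$$
By the Krein–Rutman theorem, this operator has exactly one eigenvalue $\Lambda(\zeta,\xi)$ with a positive periodic eigenfunction. It is algebraically simple and hence real analytic on $\mathbb R^{2d}$; see [15, 19].

The linear map $(s,a)\mapsto(\mathcal L(\zeta,\xi)s-a,\langle\rho s\rangle)$ from $C^{2,1/2}(\mathbb T^d)\times\mathbb R$ to $C^{0,1/2}(\mathbb T^d)\times\mathbb R$ is invertible at $(\zeta,\xi)=0$. Near the origin, the preimage $(s,a)$ of $(0,1)$ is therefore analytic in $(\zeta,\xi)$, and $s>0$. Its homogeneous Taylor terms obey (3.1), so $a=\sum_na_n$. The hypothesis thus gives $\Lambda(-Q\xi,\xi)=0$ for small $\xi$. By analyticity, the same holds for all $\xi$.

Writing the eigenfunction as $e^\phi$, we obtain for every $\xi$ a periodic solution of
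$$\Delta\phi+|\nabla\phi|^2+\big(b+(2I-Q)\xi\big)\cdot\nabla\phi+b\cdot\xi+\xi\cdot(I-Q)\xi=0 .$$
Evaluation at a maximum and at a minimum of $\phi$ shows that $|\xi\cdot(I-Q)\xi|\le\|b\|_\infty|\xi|$. Letting $|\xi|\to\infty$ gives $Q+Q^\top=2I$. In particular, $Q$ is invertible. For $\omega\in\mathbb R^d$, $t\in\mathbb R$ and $Q^\top\xi=t\omega$, the equation becomes
$$\Delta\phi+|\nabla\phi|^2+(b+t\omega)\cdot\nabla\phi+t\,\omega\cdot Q^{-1}b=0 .$$

Let $\psi$ be smooth and periodic with $\omega\cdot\nabla\psi=0$. We multiply by $\psi^2$ and average. Since $\langle\psi^2\omega\cdot\nabla\phi\rangle=0$, we find
$$t\,\langle\psi^2\,\omega\cdot Q^{-1}b\rangle=-\big\langle|\psi\nabla\phi|^2+\psi\nabla\phi\cdot(\psi b-2\nabla\psi)\big\rangle\le\tfrac14\big\langle|\psi b-2\nabla\psi|^2\big\rangle .$$
The right-hand side does not depend on $t\in\mathbb R$, so $\langle\psi^2\omega\cdot Q^{-1}b\rangle=0$.

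The choice $\psi=1$ shows that $Q^{-1}b$ has mean zero. For $k\in\mathbb Z^d\setminus\{0\}$, we next take any $\omega\perp k$ and $\psi^2=2+\cos(k\cdot y+\theta)$ with $\theta\in\mathbb R$. This shows that the $k$-th Fourier coefficient of $Q^{-1}b$ is parallel to $k$. Hence $Q^{-1}b$ is a gradient. ∎

We can now treat the two families of limit measures that are fitted in [10].

**Proposition 3.3.** *Let $\mu\propto e^{-U}$, and assume one of the following:*

*a) $V$ is any potential and $U=\kappa V$ for some $\kappa>0$;*

*b) $V(x)=\frac12x\cdot Hx$ and $U(x)=\frac12x\cdot\Sigma^{-1}x$, with $H$ and $\Sigma$ symmetric positive definite.*

*Then $\mu_\epsilon$ converges to $\mu$ to all orders if and only if $b$ is a gradient and $U=V$.*

*Proof.* Sufficiency is [10, Corollary A.4]. Indeed, if $b=-\nabla p$, then $\mu_\epsilon\propto e^{-V(x)-p(x/\epsilon)}$. One expands $e^{-p}$ in a Fourier series and uses that $e^{-V}$ and $ge^{-V}$ are Schwartz functions.

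Assume now convergence to all orders. Integrating (3.2) against $\mu_\epsilon$ with $f\in C_c^\infty$ gives
$$\sum_{l<N}\epsilon^l\mu(A_{l+2}f)=O(\epsilon^N)$$
for every $N$. Hence $A_n^\dagger1=0$ for all $n$, where $\dagger$ denotes the formal adjoint in $L^2(\mu)$.

In both cases $F=-Q\nabla U$, with $Q=\kappa^{-1}I$ or $Q=H\Sigma$. The adjoints of the letters are
$$\partial_l^\dagger=(\partial_lU)-\partial_l,\qquad F_l^\dagger=F_l.\tag{3.5}$$
It follows that $A_n^\dagger1-a_n(-Q\nabla U,\nabla U)$ is a linear combination of products of at most $n-1$ partial derivatives of $U$. Since $U$ is a potential,
$$|a_n(-Q\nabla U,\nabla U)|\le C_n(1+|\nabla U|)^{n-1}.$$
The map $\nabla U$ is onto and $a_n$ is homogeneous of degree $n$. Therefore $a_n(-Q\xi,\xi)=0$ for all $\xi$, and Lemma 3.2 applies.

In case a), the identity $Q+Q^\top=2I$ means $\kappa=1$. In case b), it is the Lyapunov equation $H\Sigma+\Sigma H=2I$, whose only solution is $\Sigma=H^{-1}$. In both cases $Q=I$, $U=V$ and $b=-\nabla p$. ∎

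**Remark 3.4.** The identity $a_2(-\xi,\xi)\equiv0$ is the Einstein relation $M+M^\top=2K$. The identity $\Lambda(-\xi,\xi)\equiv0$ is its nonlinear extension, which for gradients follows from the fluctuation symmetry of [16]. The proof of Lemma 3.2 shows that this extension holds only for gradients.

**Remark 3.5.** The proof also covers a slow drift $-Hx$ with nonsymmetric $H$ and $H+H^\top>0$. Convergence to $\mathcal N(0,\Sigma)$ to all orders then forces the total drift to be $-Q\nabla[U+p(\cdot/\epsilon)]$ with $Q-I$ antisymmetric. These are the Gibbs-preserving drifts considered in [13], and for them convergence to all orders does hold.

To obtain exact rates, we use the Poisson equation of the limit model. The following lemma is proved in Appendix A.

**Lemma 3.6.** *Assume either that $M=K$, or that $V(x)=\frac12x\cdot Hx$ and all eigenvalues of $MH$ have positive real part. Let $\mu$ be the invariant law of (2.2). For each $g\in\mathscr P$, there is $\Phi_g\in\mathscr P$, unique up to a constant, with $-A_2\Phi_g=g-\mu(g)$.*

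In this situation, we define linear functionals on $\mathscr P$ by
$$\nu_0=\mu,\qquad\nu_n(g)=\sum_{l=1}^n\nu_{n-l}(A_{l+2}\Phi_g).\tag{3.6}$$

**Lemma 3.7.** *In the setting of Lemma 3.6, let $\hat\mu_\epsilon$ be possibly random probability measures with finite moments, and let $\delta_\epsilon\ge0$. Suppose that*
$$\sum_{l<N}\epsilon^l\hat\mu_\epsilon(A_{l+2}f)=O_{\mathbb P}(\epsilon^N+\delta_\epsilon)\qquad\text{for all }f\in\mathscr P,\ N\ge1.\tag{3.7}$$
*Then $\hat\mu_\epsilon(g)=\sum_{n<N}\epsilon^n\nu_n(g)+O_{\mathbb P}(\epsilon^N+\delta_\epsilon)$ for all $g\in\mathscr P$ and $N\ge1$.*

*Proof.* For $f=\Phi_g$, condition (3.7) reads
$$\hat\mu_\epsilon(g)=\mu(g)+\sum_{l=1}^{N-1}\epsilon^l\hat\mu_\epsilon(A_{l+2}\Phi_g)+O_{\mathbb P}(\epsilon^N+\delta_\epsilon).$$
This is the claim for $N=1$. For larger $N$, we argue by induction, apply the claim with $N-l$ to the $l$-th summand, and use (3.6). ∎

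## 4 Irreversible drifts with a Langevin limit

We now show that Proposition 3.3 needs all orders. For $N\ge2$, let $\mathscr E_N$ be the real span of the words of length $2,\dots,N$ whose first and last letters are derivatives. By (3.3), the failure of $M=K$ and the obstructions to $\mu(A_nf)=0$ for $n\le N$ are collected in
$$\Psi(b):=\sum_{l,m}(K-M)_{lm}\,\partial_l\partial_m+\sum_{n=3}^N\partial\cdot\langle jS_{n-1}\rangle\in\mathscr E_N .$$
This element does not depend on $V$, and it vanishes for gradients. The next lemma, also proved in Appendix A, says that its coefficients can be chosen freely near zero.

**Lemma 4.1.** *Let $d\ge2$ and $N\ge2$. Every sufficiently small element of $\mathscr E_N$ equals $\Psi(b)$ for some centered, real analytic $b$ for which the Jacobian $\nabla\chi$ has operator norm at most $1/2$ everywhere.*

**Proposition 4.2.** *Let $d\ge2$ and $n\ge1$. There exist a constant $c_0\neq0$ and a centered, real analytic drift $b$ which is not a gradient, such that $M=K$ and the following holds. For every potential $V$, with $\mu\propto e^{-V}$, and every $g\in\mathscr P$,*
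$$\mu_\epsilon(g)=\mu(g)+c_0\,\epsilon^n\mu\big(\partial_1^{\,n+2}\Phi_g\big)+O(\epsilon^{n+1}).\tag{4.1}$$
*For every $V$, the coefficient of $\epsilon^n$ is nonzero for some $g\in C_c^\infty(\mathbb R^d)$.*

*Proof.* We apply Lemma 4.1 with $N=n+2$ to find $b$ with $\Psi(b)=c_0\partial_1^{\,n+2}$ and $c_0\ne0$. Then $b$ is not a gradient, and $M=K$. By (3.3) and (3.6),
$$\nu_l=0\quad(1\le l<n),\qquad\nu_n(g)=c_0\,\mu(\partial_1^{\,n+2}\Phi_g).\tag{4.2}$$

Next we bound the moments of $\mu_\epsilon$ uniformly in $\epsilon$. Put
$$z=x+\epsilon\chi(x/\epsilon),\qquad G=I+\nabla\chi(x/\epsilon),\qquad v(x)=V(z)-\min V+1 .$$
The cell problem gives $L_\epsilon z=-G\nabla V(x)$, so that
$$L_\epsilon v=-\nabla V(z)\cdot G\nabla V(x)+GG^\top:\nabla^2V(z).$$
Definition 2.1 and Gronwall's inequality imply $|\nabla V(x)-\nabla V(z)|\le C\epsilon(1+|\nabla V(z)|)$. Since $\|G-I\|\le1/2$, we obtain for small $\epsilon$
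$$L_\epsilon v\le C-\tfrac14|\nabla V(z)|^2,\qquad|\nabla v|\le\tfrac32|\nabla V(z)| .$$
Both $v$ and $|\nabla V(z)|$ tend to infinity with $|x|$, uniformly in $\epsilon$. Hence, for each $k\in\mathbb N$,
$$L_\epsilon v^{k+1}\le(k+1)v^k\Big[C-\Big(\frac14-\frac{9k}{4v}\Big)|\nabla V(z)|^2\Big]\le C_k-v^k .$$
It follows that $\mu_\epsilon(v^k)\le C_k$. As $v\ge c(1+|x|^2)$, each moment of $\mu_\epsilon$ is bounded as $\epsilon\to0$.

Integrating (3.2) against $\mu_\epsilon$ now gives (3.7) with $\delta_\epsilon=0$. Lemma 3.7 and (4.2) yield (4.1).

Finally, $e^{-V}$ is not a polynomial in $x_1$, so $\partial_1^{\,n+2}e^{-V}\not\equiv0$. We choose $f\in C_c^\infty$ with $\mu(\partial_1^{\,n+2}f)\neq0$ and take $g=-A_2f$. ∎

## 5 Consequences for the minimum distance estimator

In this section, $V(x)=\frac12x\cdot Hx$ with $H$ symmetric positive definite. We assume that (2.2) is ergodic, that is, all eigenvalues of $MH$ have positive real part. Its invariant law is $\mu=\mathcal N(0,\Sigma_0)$, where
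$$MH\Sigma_0+\Sigma_0(MH)^\top=2K.$$
No smallness of $b$ is assumed.

Let $\Theta$ be a compact set of symmetric positive definite matrices with $\Sigma_0$ in its interior. For a symmetric positive definite $B$, let $\varphi_B(u)\propto e^{-u\cdot Bu}$ be a Gaussian weight. Define
$$\hat{\mathscr C}_T(u)=\frac1T\int_0^Te^{\mathrm iu\cdot X_\epsilon(t)}dt,\qquad\mathscr C_\Sigma(u)=e^{-u\cdot\Sigma u/2}.$$
Following [10], the MDE $\hat\Sigma_T$ is a measurable minimizer over $\Theta$ of
$$\mathscr D_T(\Sigma)=\|\hat{\mathscr C}_T-\mathscr C_\Sigma\|^2_{L^2(\varphi_B)} .$$
If $M=K$ is known, the drift matrix $K\Sigma^{-1}$ estimated in [10] is a smooth reparametrization of $\Sigma$.

We take $T=T_\epsilon=\epsilon^{-\gamma}$ with $\gamma>0$ and write $\hat\mu_\epsilon=T^{-1}\int_0^T\delta_{X_\epsilon(t)}\,dt$.

**Lemma 5.1.** *For all $g\in\mathscr P$ and $N\ge1$,*
$$\hat\mu_\epsilon(g)=\sum_{n<N}\epsilon^n\nu_n(g)+O_{\mathbb P}\big(\epsilon^N+T_\epsilon^{-1/2}\big).$$

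*Proof.* Let $R>0$ solve $(MH)^\top R+RMH=I$, and put $w=(1+x\cdot Rx)^k$. Then $A_2w\le C-cw$. Let $w_\epsilon$ be given by Lemma 3.1 with $N=1$. Each letter raises the degree of a polynomial by at most one, so
$$|w_\epsilon-w|+|L_\epsilon w_\epsilon-A_2w|\le C\epsilon(1+|x|)^4w .$$
For small $\epsilon$ and $|x|\le\epsilon^{-1/5}$, we therefore have $w/2\le w_\epsilon\le2w$ and $L_\epsilon w_\epsilon\le C-cw/2$. If $\tau$ is the exit time from this ball, Dynkin's formula gives
$$\mathbb E\,w(X_\epsilon(T\wedge\tau))+\mathbb E\int_0^{T\wedge\tau}w(X_\epsilon)\,dt\le C_kT.\tag{5.1}$$
In particular, $\mathbb P(\tau\le T)\le C_kT\epsilon^{2k/5}\to0$ for large $k$.

For $f\in\mathscr P$, Itô's formula and (3.2) show that $\int_0^{T\wedge\tau}\sum_{l<N}\epsilon^lA_{l+2}f(X_\epsilon)\,dt$ equals
$$f_\epsilon(X_\epsilon(T\wedge\tau))-f_\epsilon(x_0)-\sqrt2\int_0^{T\wedge\tau}\nabla f_\epsilon(X_\epsilon)\cdot dW-\epsilon^N\int_0^{T\wedge\tau}r_\epsilon(X_\epsilon)\,dt .$$
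Choose $k$ so large that $f_\epsilon^2+|\nabla f_\epsilon|^2+|r_\epsilon|\le Cw$. By (5.1), the first three terms are $O(\sqrt T)$ in $L^2$, and the last is $O(\epsilon^NT)$ in $L^1$. This proves (3.7) with $\delta_\epsilon=T^{-1/2}$, and Lemma 3.7 applies. ∎

Since $\mathscr C_\Sigma$ is real, the MDE only sees the even part of the empirical measure. We must therefore show that a current cannot affect the odd part alone.

**Lemma 5.2.** *There are polynomials $P_n$ with $P_n(-x)=(-1)^nP_n(x)$ and $\nu_n(g)=\mu(P_ng)$. If $b$ is a gradient, then $P_n=0$ for all $n\ge1$. Otherwise, $P_n\ne0$ for some even $n\ge2$.*

*Proof.* We use (3.5) with $U=\frac12x\cdot\Sigma_0^{-1}x$. The operator $A_l^\dagger$ multiplies the parity of a polynomial $P$ by $(-1)^l$, and
$$\deg\big(A_l^\dagger P-\alpha_lP\big)\le\deg P+l-2,\qquad\alpha_l(x):=a_l(-Hx,\Sigma_0^{-1}x).\tag{5.2}$$
Moreover,
$$A_2^\dagger=K:\nabla^2-E,\qquad E=\big(\Sigma_0(MH)^\top\Sigma_0^{-1}x\big)\cdot\nabla .$$
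On homogeneous polynomials of degree $k\ge1$, the eigenvalues of $E$ are sums of $k$ eigenvalues of $MH$ and are thus nonzero. Hence $A_2^\dagger$ is a degree-preserving bijection of the polynomials with $\mu$-mean zero.

Set $P_0=1$. For $n\ge1$, let $P_n$ be the mean-zero solution of
$$-A_2^\dagger P_n=\sum_{l=1}^nA_{l+2}^\dagger P_{n-l}.\tag{5.3}$$
The right-hand side has mean zero because $A_{l+2}1=0$. The parity claim follows by induction. Testing (5.3) against $\Phi_g$ shows that the functionals $\mu(P_n\,\cdot)$ satisfy (3.6).

If $b$ is a gradient, then $j=0$ and $\mu\propto e^{-V}$. By (3.3), $A_l^\dagger1=0$ for all $l$, and so $P_n=0$ for $n\ge1$.

Suppose that $b$ is not a gradient. Then some $\alpha_l$ is nonzero, by Lemma 3.2 with $Q=H\Sigma_0$ and the last paragraph of the proof of Proposition 3.3. Since $A_2^\dagger1=0$, we have $\alpha_2=0$. Let $m\ge1$ be minimal with $\alpha_{m+2}\neq0$.

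By (5.2), $A^\dagger_{l+2}$ raises the degree by at most $l$ if $l<m$, and by at most $l+2$ in general. Induction in (5.3) gives
$$\deg P_n\le n+2\lfloor n/m\rfloor .$$
Now take $n=km$, first with $k=1$ and then with $k=2$. The summands in (5.3) with $l\ne m$ have degree at most $n+2k-2$, whereas the summand with $l=m$ has degree exactly $n+2k$. Hence $\deg P_m=m+2$ and $\deg P_{2m}=2m+4$. In particular, $P_{2m}\ne0$. ∎

**Proposition 5.3.** *i) If $b$ is a gradient, then $\sqrt{T_\epsilon}(\hat\Sigma_{T_\epsilon}-\Sigma_0)$ is bounded in probability for every $B$ and every $\gamma>0$.*

*ii) If $b$ is not a gradient, let $n\ge2$ be the least even index with $P_n\ne0$. For every $B$ outside a Lebesgue null set, there is a matrix $\beta\neq0$ such that, for every $\gamma>0$,*
$$\hat\Sigma_{T_\epsilon}-\Sigma_0=\epsilon^n\big(\beta+o_{\mathbb P}(1)\big)+O_{\mathbb P}\big(T_\epsilon^{-1/2}\big).\tag{5.4}$$
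*Thus $\sqrt{T_\epsilon}\,\|\hat\Sigma_{T_\epsilon}-\Sigma_0\|$ is bounded in probability if $\gamma\le2n$, and tends to infinity in probability if $\gamma>2n$.*

*iii) If $d\ge2$, every even $n\ge2$ occurs in ii), for a drift $b$ that satisfies $M=K$ and does not depend on $H$.*

*Proof.* By Lemma 5.1, $\hat{\mathscr C}_T(u)\to\mathscr C_{\Sigma_0}(u)$ in probability for each $u$. Dominated convergence gives $\mathscr D_T(\Sigma_0)\to0$ in probability. The map $\Sigma\mapsto\mathscr C_\Sigma\in L^2(\varphi_B)$ is continuous and injective on the compact set $\Theta$, and
$$\|\mathscr C_{\hat\Sigma_T}-\mathscr C_{\Sigma_0}\|^2_{L^2(\varphi_B)}\le4\mathscr D_T(\Sigma_0).$$
Hence $\hat\Sigma_T\to\Sigma_0$ in probability.

The gradient of $\mathscr D_T$ at $\Sigma_0$ equals $-2(\hat\mu_\epsilon(h)-\mu(h))$, where
$$h(x)=-\frac12\int_{\mathbb R^d}uu^\top\cos(u\cdot x)\,\mathscr C_{\Sigma_0}(u)\varphi_B(u)\,du .$$
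The entries of $h$ are even and belong to $\mathscr P$. The Hessian of $\mathscr D_T$ is
$$2\int\partial_\Sigma\mathscr C_\Sigma\otimes\partial_\Sigma\mathscr C_\Sigma\,\varphi_B\,du-2\int(\operatorname{Re}\hat{\mathscr C}_T-\mathscr C_\Sigma)\,\partial^2_\Sigma\mathscr C_\Sigma\,\varphi_B\,du .$$
Uniformly on the segment from $\Sigma_0$ to $\hat\Sigma_T$, it converges in probability to $2J$, where $J$ is the first integral at $\Sigma_0$. The operator $J$ is positive definite, because a symmetric matrix is determined by its quadratic form. With probability tending to one, $\hat\Sigma_T$ is an interior critical point. Therefore
$$\hat\Sigma_T-\Sigma_0=\big(J^{-1}+o_{\mathbb P}(1)\big)\big(\hat\mu_\epsilon(h)-\mu(h)\big).\tag{5.5}$$

Part i) follows from Lemmas 5.1 and 5.2 with $N\ge\gamma/2$.

In part ii), parity gives $\nu_l(h)=0$ for odd $l$. Lemma 5.1 and (5.5) then yield (5.4) with $\beta=J^{-1}\nu_n(h)$, and it remains to show that $\beta\ne0$. The Fourier transform of $P_n\mu$ is $q\,\mathscr C_{\Sigma_0}$ for a nonzero, real, even polynomial $q$. The trace of $\nu_n(h)$ is therefore a nonzero multiple of
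$$\mathcal I(B)=\int_{\mathbb R^d}|u|^2q(u)\,e^{-u\cdot(\Sigma_0+B)u}\,du .$$
This function is real analytic on the connected cone of positive definite matrices. Suppose that it vanishes identically. Differentiating in $B$, we could then insert any even polynomial into the integrand and still obtain zero. Inserting $q$ gives a contradiction. Hence the zero set of $\mathcal I$ is a null set.

For part iii), take the drift of Proposition 4.2. The matrix $MH=KH$ has positive eigenvalues. By (4.2), $P_l=0$ for $1\le l<n$, and the last assertion of Proposition 4.2 gives $P_n\neq0$. ∎

**Remark 5.4.** The weights used in [10] are isotropic, $B=tI$. If $\Sigma_0=sI$ and $b$ is not a gradient, then for all but finitely many $t$, (5.4) holds with some even exponent and some $\beta\neq0$.

To see this, let $\bar P_m$ and $\bar P_{2m}$ be the leading homogeneous parts of the polynomials in the proof of Lemma 5.2. They satisfy $E\bar P_m=\alpha_{m+2}$ and $E\bar P_{2m}=\alpha_{m+2}\bar P_m$. Since $E$ is a derivation, $\bar P_{2m}=\bar P_m^2/2$. The polynomial $q$ associated with $P_{2m}$ thus has a leading part of constant sign. Consequently, $(s+t)^{d/2}\mathcal I(tI)$ is a nonzero polynomial in $(s+t)^{-1}$, and $\nu_{2m}(h)\ne0$ for all but finitely many $t$. The exponent in (5.4) is then the least $l\ge1$ with $\nu_l(h)\neq0$.

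## 6 Conclusions

Among centered periodic fast drifts, the superpolynomial convergence that underlies the analysis of [10] is equivalent to detailed balance. A single confining potential suffices to reveal a microscopic current at some order in $\epsilon$. That order can nevertheless be arbitrarily high, even if all potentials are examined. For the MDE in the Gaussian model, a current imposes a finite polynomial horizon beyond which the bias dominates.

Some questions remain open. For non-quadratic $V$, Proposition 3.3 assumes that the limit lies in the family $e^{-\kappa V}$, and we have not excluded convergence to all orders towards other limits. The exceptional set of weights in Proposition 5.3 is not described beyond Remark 5.4. The currents in Proposition 4.2 come from a local argument, and we do not know how large a current can be while remaining hidden to a given order. Finally, Lemma 3.2 uses the flat geometry of additive noise, so oscillating diffusion matrices would require a different argument.

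## Appendix A. Technical results

*Proof of Lemma 3.6.* If $\Phi\in\mathscr P$ and $A_2\Phi=0$, then $0=\mu(A_2(\Phi^2))=2\mu(\nabla\Phi\cdot K\nabla\Phi)$. This proves uniqueness.

In the quadratic case, let $X^0$ solve (2.2) with $X^0(0)=0$, and let $Z\sim\mu$ be independent of it. A solution is
$$\Phi_g(x)=\int_0^\infty\mathbb E\big[g(e^{-tMH}x+X^0(t))-g(e^{-tMH}Z+X^0(t))\big]\,dt .$$
The integrand and each of its $x$-derivatives are bounded by $e^{-ct}$ times a polynomial in $x$, so $\Phi_g\in\mathscr P$.

Now let $M=K$. The measure $\mu\propto e^{-V}$ satisfies a Poincaré inequality, since this holds whenever $x\cdot\nabla V\ge c|x|$ for large $|x|$ [6]. The Lax–Milgram lemma gives a weak solution $\Phi\in H^1(\mu)$, which is smooth by elliptic regularity.

For large $k$, Definition 2.1 shows that $w=(V-\min V+1)^k$ satisfies $A_2w\le-|g-\mu(g)|$ outside a ball. For large $C$, the function $u=(\pm\Phi-Cw)_+\in H^1(\mu)$ vanishes on that ball, and
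$$\mu(\nabla u\cdot K\nabla u)=\mu\big(u\,[\pm(g-\mu(g))+CA_2w]\big)\le0 .$$
Thus $u=0$, that is, $|\Phi|\le Cw$. Interior Schauder estimates on balls whose radius is a negative power of $1+|x|$ give polynomial bounds for all derivatives. ∎

We turn to Lemma 4.1, which we prove by linearizing $\Psi$ in the current around a suitable gradient drift. From now on, we use complex coefficients and set all words longer than $N$ equal to zero. For $q\in\mathbb R^d$, put
$$D_q=\mathrm iq+\partial,\qquad\tilde D_q=\mathrm iq+\tilde\partial,\qquad\Delta_q=\tilde D_q\cdot D_q .$$
Since $\Delta_q+|q|^2$ is nilpotent, $\Delta_q$ is invertible for $q\ne0$. Define the $d\times d$ matrices
$$\Pi_q=D_q\Delta_q^{-1}\tilde D_q^\top,\qquad\Pi'_q=D_q\Delta_q^{-1}\,\mathrm iq^\top .$$
They are rational in $q$, with powers of $|q|^2$ as denominators.

Let $k_1,\dots,k_m\in\mathbb R^d$ be such that no nonempty subfamily sums to zero. For a permutation $\pi$, write $q^\pi_l=k_{\pi(1)}+\dots+k_{\pi(l)}$. For $v\in\mathbb R^d$ orthogonal to $k_1+\dots+k_m$, set
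$$\Xi_m(k_1,\dots,k_m;v)=\sum_\pi v^\top\Pi_{q_m^\pi}\cdots\Pi_{q_2^\pi}\Pi'_{q_1^\pi}\,\partial.\tag{A.1}$$
Since $v^\top D_{q_m^\pi}=v\cdot\partial$, this is an element of the complexification $\mathscr E_N^{\mathbb C}$.

**Lemma A.1.** *Let $d\ge2$. The elements (A.1), for $m\ge1$, span $\mathscr E_N^{\mathbb C}$. The span of those with $m=1$ contains $\partial_a\partial_c$ for all $a\neq c$.*

*Proof.* For a unit vector $z$, both $\Pi_{tz}$ and $\Pi'_{tz}$ are polynomials in $t^{-1}$ with constant term $zz^\top$. Let $\Pi^{(1)}_z$ be the coefficient of $t^{-1}$ in $\Pi_{tz}$. From $\Delta_{tz}^{-1}=-t^{-2}+O(t^{-3})$, we obtain
$$\big(\Pi^{(1)}_{e_c}\big)_{ac}=-\mathrm i\,\partial_a,\qquad\big(\Pi^{(1)}_{e_c}\big)_{ca}=-\mathrm i\,\tilde\partial_a\qquad(a\ne c).\tag{A.2}$$
If $v\perp z$, the coefficient of $t^{-1}$ in both $v^\top\Pi_{tz}$ and $v^\top\Pi'_{tz}$ is $-\mathrm i(v\cdot\partial)z^\top$.

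We use repeatedly that, if a rational function takes values in a linear subspace, then so do its Laurent coefficients. With $m=1$, $v=e_a$ and $z=e_c$, this proves the second assertion.

Let $\mathscr G$ be the span of all elements (A.1), and let $m\ge2$. Our first aim is to isolate the identity permutation. Choose unit vectors $z_1,\dots,z_m$ and $v\perp z_m$, and set
$$q_0=0,\qquad q_l=t_lz_l,\qquad k_l=q_l-q_{l-1}.$$
Then $\Xi_m$ is a rational function of $t_1,\dots,t_m$. For $l=1,\dots,m-1$, in this order, we expand at $t_l=0$ and apply one of two operations:

(α) take the coefficient of $t_l^{-1}$;

(β) take the coefficient of $t_l^0$, and subtract the same coefficient computed with another unit vector $z_l'$ in place of $z_l$.

For $l=1$ we always use (β). At the end, we take the coefficient of $t_m^{-1}$. The result belongs to $\mathscr G$. Both (α) and (β) annihilate every power series in $q_l$.

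Let $\pi\neq\mathrm{id}$, and let $l$ be the first index with $\pi(l)\ne l$. Then $l<\pi(l)\le m$. The factors of the $\pi$-term with index less than $l$ depend only on $q_1,\dots,q_{l-1}$. For $r\ge l$, the vector $q^\pi_r$ equals $q_s$ plus a combination of $q_1,\dots,q_{s-1}$, where
$$s=\max\{\pi(1),\dots,\pi(r)\}>l.$$
It is therefore nonzero at $q_1=\dots=q_l=0$ for generic $t_{l+1},\dots,t_m$. Thus all factors with index at least $l$ are analytic in $(q_1,\dots,q_l)$ near zero. After the first $l-1$ operations, the $\pi$-term is a power series in $q_l$, and the $l$-th operation removes it.

In the term $\pi=\mathrm{id}$, each factor depends on its own variable $q_l$. We conclude that
$$(v\cdot\partial)\,z_m^\top Y_{m-1}\cdots Y_1\,\partial\in\mathscr G,\tag{A.3}$$
where each $Y_l$ is either $\Pi^{(1)}_{z_l}$ or $z_lz_l^\top-z_l'z_l'^\top$, and $Y_1$ is of the second kind.

The matrices of the second kind span the symmetric traceless matrices. Their nonempty products span all scalar matrices, because for $a\ne c$ the matrix units satisfy
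$$2E_{aa}=(E_{aa}-E_{cc})^2+(E_{aa}-E_{cc}),\qquad E_{ac}=E_{aa}(E_{ac}+E_{ca}).$$
By (A.2),
$$E_{1a}\Pi^{(1)}_{e_c}E_{c1}=-\mathrm i\,\partial_aE_{11},\qquad E_{1c}\Pi^{(1)}_{e_c}E_{a1}=-\mathrm i\,\tilde\partial_aE_{11}.$$
Hence the span of the products $Y_{m-1}\cdots Y_1$, over all $m\ge2$, contains $wE_{cl}$ for all $c,l$ and every possibly empty word $w$ in $\partial,\tilde\partial$. Taking $v=e_a$ and $z_m=e_c$ with $c\ne a$ in (A.3) gives $\partial_a\,w\,\partial_l\in\mathscr G$. Since $F=\tilde\partial-\partial$, these elements span $\mathscr E_N^{\mathbb C}$. ∎

*Proof of Lemma 4.1.* We first choose frequencies. Every admissible $v$ in (A.1) has the form $\Gamma(k_1+\dots+k_m)$ with $\Gamma$ antisymmetric. By Lemma A.1, we can select finitely many elements
$$\Xi^s=\Xi_{m_s}(k^s_1,\dots,k^s_{m_s};\Gamma^sq^s),\qquad q^s=k_1^s+\dots+k^s_{m_s},$$
which span $\mathscr E_N^{\mathbb C}$, and such that those with $m_s=1$ span all values of $\Xi_1$.

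For fixed matrices $\Gamma^s$, these are maximal-rank conditions on rational functions of the family $\mathscr K=(k^s_l)$. They continue to hold outside the zero set of a nonzero polynomial. Put $m_*=\max_sm_s$. The further condition
$$\sum_{k\in\mathscr K}n_kk\ne0\quad\text{for all integers }n_k\text{ with }0<\sum_k|n_k|\le2m_*\tag{A.4}$$
excludes only finitely many proper subspaces. A nonzero polynomial cannot vanish at all integer points. We may therefore assume that all $k^s_l$ lie in $\mathbb Z^d$ and that (A.4) holds.

For small $\eta$, define
$$\rho=1+\eta\sum_{k\in\pm\mathscr K}e^{\mathrm ik\cdot y},\qquad j^s=\Gamma^sq^s\,e^{-\mathrm iq^s\cdot y}.$$
Let $\mathscr J$ be the real span of the real and imaginary parts of the $j^s$. Each $j\in\mathscr J$ is divergence free and has mean zero. Hence
$$b=(\nabla\rho+j)/\rho$$
is a centered, real analytic drift with invariant density $\rho$ and current $j$.

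The coefficients of $S=\sum_nS_n$ and $A=\sum_nA_n$ result from finitely many cell problems (3.1). They therefore depend analytically on $(\eta,j)$ in $C^{2,1/2}(\mathbb T^d)$. By (2.3),
$$\Psi(b)=\partial\cdot\langle jS\rangle+\sum_{a,c}\langle\chi_c\,j\cdot\nabla\chi_a\rangle\,\partial_a\partial_c.\tag{A.5}$$
This vanishes at $j=0$. Its derivative $\Psi'_\eta$ with respect to $j$ at $j=0$ is given by the same formula, with $S$ and $\chi$ computed for zero current. We claim that $\Psi'_\eta:\mathscr J\to\mathscr E_N$ is onto for small $\eta\neq0$.

For zero current, (3.1) and (3.4) give
$$(\nabla_y+\tilde\partial)\cdot\rho(\nabla_y+\partial)S=\rho A.$$
Expand $S=\sum_m\eta^mS^{(m)}$ and $A=\sum_m\eta^mA^{(m)}$, where $S^{(0)}=1$ and $A^{(0)}=\tilde\partial\cdot\partial$. For $m\ge1$ and $q\neq0$, the Fourier coefficients satisfy
$$\Delta_q\hat S^{(m)}(q)+\tilde D_q\cdot\sum_{k\in\pm\mathscr K}D_{q-k}\hat S^{(m-1)}(q-k)=\mathbf 1_{\pm\mathscr K}(q)\,A^{(m-1)}.\tag{A.6}$$
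By induction, every frequency of $S^{(m)}$ is a sum of at most $m$ elements of $\pm\mathscr K$.

Let $I\subset\mathscr K$ with $1\le|I|=m\le m_*$, and put $q_I=\sum_{k\in I}k$. By (A.4), this is, up to order, the only representation of $q_I$ as a sum of at most $m$ elements of $\pm\mathscr K$. Consequently,
$$\hat S(q_I)=\eta^m\hat S^{(m)}(q_I)+O(\eta^{m+1}).$$
For the vectors $Z_I=D_{q_I}\hat S^{(m)}(q_I)$, equation (A.6) reduces to
$$Z_{\{k\}}=-\Pi'_k\,\partial,\qquad Z_I=-\Pi_{q_I}\sum_{k\in I}Z_{I\setminus\{k\}}\quad(m\ge2).$$
Since $\Gamma^sq^s\perp q^s$, solving this recursion yields
$$\partial\cdot\langle j^sS\rangle=(\Gamma^sq^s)^\top D_{q^s}\hat S(q^s)=(-\eta)^{m_s}\,\Xi^s+O(\eta^{m_s+1}).$$

It remains to consider the second term of (A.5). We have $\chi=O(\eta)$, and the coefficient of $\eta^m$ in $\chi_c\nabla\chi_a$ contains only frequencies that are sums of at most $m$ elements of $\pm\mathscr K$. The antisymmetric matrix $\langle\chi_c\,j^s\cdot\nabla\chi_a\rangle$ is therefore $O(\eta^{\max(m_s,2)})$. It follows that
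$$(-\eta)^{-m_s}\,\Psi'_\eta j^s\longrightarrow\Xi^s+\sum_{a\ne c}\omega^s_{ac}\,\partial_a\partial_c\qquad(\eta\to0),$$
for certain constants $\omega^s_{ac}$ which vanish if $m_s=1$.

By Lemma A.1 and the choice of the $\Xi^s$, the additional sums lie in the span of those $\Xi^s$ with $m_s=1$. The limits therefore span $\mathscr E_N^{\mathbb C}$. Since spanning is an open condition, the complexification of $\Psi_\eta'$ is onto for small $\eta\ne0$, and so is $\Psi'_\eta$ itself.

Fix such an $\eta$, small enough that $\|\nabla\chi\|_\infty\le1/4$ at $j=0$. Then $\|\nabla\chi\|_\infty\le1/2$ on a neighborhood of $0$ in $\mathscr J$. By the submersion theorem, $\Psi$ maps this neighborhood onto a neighborhood of $0$ in $\mathscr E_N$. ∎
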